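# The Query Complexity of Motif-based Graph Partitioning: A Jump Sampling Approach

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how much of a graph must be inspected to partition it well with respect to a fixed connected motif $Q$, when the goal is to maximize the motif weight of non-crossing edges. We add jumps to the subgraph expansion of Huang, Li, Bao and Li. With constant success probability, any $\alpha$-approximate partitioning kernel then gives an $(\alpha-2\epsilon)$-approximate $k$-partition from $O(m^{\rho^+}\log k/(\epsilon^2\,OPT))$ constant-cost samples. Here $m$ is the number of edges, and $\rho^+$ exceeds the fractional edge cover number $\rho$ of $Q$ by $1/2$ if $Q$ is 2-bicritical and by $1$ otherwise. Almost all motifs are 2-bicritical. For them, on $n$ vertices, the bound saves a factor $n/\sqrt m$ over sublinear uniform subgraph sampling with a union bound. We also prove a matching worst-case lower bound. For every fixed connected undirected motif, fixed $k\ge2$ and small $\epsilon$, finding a $(1-\epsilon)$-approximate balanced partition under the promise $OPT\ge\tau$ takes $\Theta(\min\{m,\,m^{\rho^+}/(\epsilon^2\tau)\})$ queries, for all $\tau$ up to a small constant times $m^\rho$.**

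## I. Introduction

Motif-based graph partitioning (MGP) divides a graph so that the occurrences of a small pattern tend to stay together [2], [3]. Each edge is weighted by the number of motif instances through it, and a graph partitioning (GP) kernel is run on the result. Computing the weights is usually the expensive step.

Huang, Li, Bao and Li [1] proposed to estimate the weights by sampling, with a method SMGP and an adaptive variant SMGP+. Their main theorem [1, Theorem 2] concerns the total weight of non-crossing edges. It states that an $\alpha$-approximate kernel yields an $(\alpha-2\epsilon)$-approximate plan with probability $1-\delta$ after $\eta^2\log(1/\delta)/(2\epsilon^2OPT^2)$ samples, where $\eta$ bounds the inverse sampling probabilities. The proof needs all plans to be estimated well simultaneously, but bounds only one plan at a time, and the statement fails as written (Example 1). For $n$ vertices, $k$ parts and constant $\delta$, a union bound repairs it at the sample size

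$$O\!\left(\frac{n\,\eta^2\log k}{\epsilon^2\,OPT^2}\right).\tag{1}$$

Sublinear algorithms give a second benchmark. In a graph with $m$ edges, one trial of the sampler of Fichtenberger, Gao and Peng [4] returns each instance with probability $(2m)^{-\rho}$, where $\rho$ is the fractional edge cover number of the motif. A Chernoff bound and a union bound then give

$$O\!\left(\frac{n\,m^{\rho}\log k}{\epsilon^2\,OPT}\right).\tag{2}$$

Both bounds pay for every vertex at the worst sampling rate. We show that a vertex need only be paid for at the rate of the instances containing it. Since vertices of high degree are few, it helps to oversample the instances that contain a vertex of low degree. Our method, JMGP, does this by mixing neighbor steps with jumps.

Throughout, the motif is fixed and connected, and hidden constants depend only on it. Our contributions are as follows.

1) For constant $\delta$, JMGP attains the $(\alpha-2\epsilon)$ guarantee with

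$$O\!\left(\frac{\min\{n\eta,\ \nu\, m^{\rho}\}\log k}{\epsilon^2\,OPT}\right)\tag{3}$$

samples (Section III). Always $\nu\le n$, and (3) is at most a constant times each of (1) and (2). For 2-bicritical motifs, $\nu=\sqrt{2m}$, which saves a factor of order $\sqrt n$ over (2) on sparse graphs. For other motifs without a leaf, $\nu=\max\{\sqrt{2m},\Delta\}$, where $\Delta$ is the maximum degree. The analysis also covers edge-cut minimization and modularity.

2) An adaptive version, JMGP+, stops without knowing $OPT$. It attains the $\nu m^\rho$ bound in (3) up to a factor $O(1/\alpha)$ (Section IV).

3) For every undirected motif, fixed $k$ and small $\epsilon$, we determine up to constants the worst-case query complexity of balanced MGP in terms of $m$, $\epsilon$ and a promised lower bound $\tau\le cm^\rho$ on $OPT$ (Section V). The better of JMGP and reading the whole graph is optimal, even among adaptive algorithms. Under such a promise, $o(m)$ queries can suffice exactly when the motif is 2-bicritical.

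## II. Problem Formulation

The input $G$ is a simple undirected graph, not necessarily connected, and $d_v$ is the degree of $v$ in $G$. The motif $Q$ is connected, with $r\ge2$ vertices and $\ell$ edges. Table I lists the main notation.

TABLE I: Notation.

| Notation | Description |
|---|---|
| $n,\ m,\ \Delta$ | Numbers of vertices and edges, and maximum degree, of $G$ |
| $w_e,\ W$ | Exact weight of $e$, and total weight |
| $z(\phi),\ Cut(\phi)$ | Weight of non-crossing and of crossing edges |
| $\hat w_e,\ \hat z(\phi)$ | Estimates from $\theta$ samples |
| $\pi(I)$ | Probability that a sample is the instance $I$ |
| $\eta_*$ | Largest $1/\pi(I)$ over all instances |
| $\eta_v$ | Largest $1/\pi(I)$ over instances containing $v$ ($0$ if none) |
| $\Gamma$ | $\sum_v\eta_v$ |

**Definition 1** (Instances and Weights). *An instance is an induced subgraph of $G$ isomorphic to $Q$. The weight $w_e$ counts the instances containing $e$, and $W=\sum_e w_e$.*

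**Definition 2** (Plans and Kernels). *A plan is a map $\phi:V(G)\to[k]$, where $k\ge2$. It is balanced if every part has $n/k$ vertices. We write $z(\phi)$ for the weight of the edges whose ends have equal labels, and $Cut(\phi)=W-z(\phi)$. For a family $\Phi$ of feasible plans, $OPT=\max_{\phi\in\Phi}z(\phi)$, which we assume positive. An $\alpha$-approximate kernel, $0<\alpha\le 1$, takes any nonnegative edge weights and returns a plan in $\Phi$ whose non-crossing weight is at least $\alpha$ times the maximum over $\Phi$.*

**Definition 3** (Queries). *An algorithm knows $V(G)$ and $m$. A query asks for a degree, the $i$-th neighbor of a vertex, the adjacency of a pair, or the $i$-th entry of the edge list.*

**Definition 4** (Motif Exponents). *Let $\mathrm{def}(Q)$ be the maximum of $|S|-|N(S)|$ over independent sets $S$ of $Q$, including $S=\emptyset$. Put $\rho=(r+\mathrm{def}(Q))/2$. The motif is 2-bicritical if $|N(S)|>|S|$ for every nonempty independent set $S$. Put $\rho^+=\rho+\frac12$ in that case and $\rho^+=\rho+1$ otherwise, and let*

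$$\nu=\begin{cases}\sqrt{2m}&\text{if $Q$ is 2-bicritical,}\\ \max\{\sqrt{2m},\Delta\}&\text{if not, and $Q$ has minimum degree at least 2,}\\ \min\{n,2m\}&\text{otherwise.}\end{cases}$$

The number $\rho$ is Alon's exponent [5] and equals the fractional edge cover number. Cliques on at least three vertices and all graphs with a spanning odd cycle are 2-bicritical, as are almost all graphs [6]. A 2-bicritical motif has minimum degree at least 2 and $\rho=r/2$. In every case $\nu\le n$ and $\nu(2m)^\rho\le(2m)^{\rho^+}$.

SMGP starts from a uniform edge and repeatedly adds the outer end of a uniform edge leaving the current vertex set. We let $\eta$ be any upper bound on the inverse probability of an SMGP expansion sequence that produces an instance. There are at most $\eta$ instances, so $OPT\le\ell\eta$. This is why (3) is at most a constant times (1).

**Example 1.** *Let $Q$ be a triangle, let $G$ consist of $t$ disjoint triangles, and let all plans with $k=2$ be feasible. Then $OPT=3t$ and we may take $\eta=3t$, so the sample size $\theta$ in [1, Theorem 2] does not grow with $t$. An exact kernel may keep the sampled triangles whole and split all the others. Its true value is at most $t+2\theta$, and the ratio tends to $1/3$.*

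## III. Sampling-based Estimation

We first describe JMGP and then bound its sample size.

### A. Expansion with Jumps

**Subgraph Expansion.** For $i=1,\dots,r$, choose $j$ uniformly from $\{0,\dots,i-1\}$. If $j=0$, *jump*: let $v_i$ be a uniform endpoint of a uniform edge. Otherwise let $v_i$ be a uniform neighbor of $v_j$. The sample contributes nothing unless $v_1,\dots,v_r$ are distinct and induce an instance.

**Subgraph Sampling Probability.** Summing over the orderings of an instance $I$ gives

$$\pi(I)=\sum_{(v_1,\dots,v_r)}\ \prod_{i=1}^r\frac1i\Bigg(\frac{d_{v_i}}{2m}+\sum_{j<i:\ v_jv_i\in E(G)}\frac1{d_{v_j}}\Bigg).\tag{4}$$

Drawing a sample and evaluating (4) take $O(1)$ queries and arithmetic operations.

**Edge Weight Estimation.** JMGP draws every sample from $\pi$. For use in Section IV we allow more. The $t$-th sample $I_t$ may come from any distribution $\pi_t$ determined by the past, provided that $\pi_t(I)\ge\pi(I)/2$ for every instance $I$. We call such a process *admissible*. As in [1], we weight by inverse probabilities:

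$$\hat w_e=\frac1\theta\sum_{t=1}^{\theta}\frac{\mathbb 1(I_t\text{ is an instance containing }e)}{\pi_t(I_t)} .$$

The kernel is run on $\hat w$, which has at most $\ell\theta$ nonzero entries.

### B. Theoretical Analysis of JMGP

For a rooted spanning forest $T$ of an instance, define

$$\mathrm{cost}(T)=\prod_{u\text{ a root}}\frac{2m}{d_u}\ \prod_{u\text{ not a root}}d_{\mathrm{parent}(u)} .$$

**Lemma 1.** *Every rooted spanning forest $T$ of an instance $I$ satisfies $1/\pi(I)\le r!\,\mathrm{cost}(T)$.*

*Proof.* In (4), take an ordering in which parents precede children. Keep the jump term for each root and the parent's term for each other vertex. □

**Lemma 2.** *We have $\eta_*\le\min\{r!\,(2m)^\rho,\ (r!)^3\eta\}$ and $\Gamma\le\min\{r!\,\nu\,(2m)^\rho,\ n\eta_*\}$.*

*Proof.* Fix an instance $I$ and put $M=\sqrt{2m}$. Call $u$ *light* if $d_u\le M$ and *heavy* otherwise. Let $S$ be the set of light vertices of $I$ with no light neighbor in $I$. Then $S$ is independent and its neighbors in $I$ are heavy. By the defect form of Hall's theorem, some matching of $S$ into these neighbors misses at most $\mathrm{def}(Q)$ vertices of $S$. We build a forest from three kinds of trees.

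- For each component $C$ of the light part of $I$ with $|C|\ge2$, take a breadth-first tree from any $u\in C$. If $u$ has $c\ge1$ children, the cost is at most $M^{|C|}(d_u/M)^{c-1}\le M^{|C|}$.
- Each matched pair is a tree of cost $M^2$.
- Each remaining vertex is a root. It costs at most $M$ if it is heavy, and at most $M^2$ if it lies in $S$.

The product of these bounds is at most $M^{r+\mathrm{def}(Q)}=(2m)^\rho$. Hence $\eta_*\le r!(2m)^\rho$. At most $\min\{n,2m\}$ vertices lie in instances, so $\Gamma\le\min\{n,2m\}\eta_*$. This proves the bounds on $\Gamma$ when $Q$ has a leaf.

Now let $Q$ have minimum degree at least 2, and fix $v\in V(I)$. We claim that some forest has cost at most $(2m)^\rho\, d_v\nu/M^2$. As $\nu\ge M$, this is immediate if $v$ is heavy. If $v$ is light and has two light neighbors in $I$, rooting its component at $v$ gains the factor $d_v/M$.

In the remaining case $v$ has a heavy neighbor $h$ in $I$ that is not matched to $v$.

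- If $h$ is unmatched, make it a child of $v$. This replaces a factor $M$ by $d_v$. When $Q$ is 2-bicritical we can always arrange this case: every $S'\subseteq S$ has at least $|S'|$ neighbors in $I$ other than $h$, so some matching covers $S$ and avoids $h$.
- If $Q$ is not 2-bicritical and $h$ is matched to $u\ne v$, make $h$ a child of $v$ and $u$ a child of $h$. This replaces a factor $M^2$ by $d_vd_h\le d_v\nu$.

The claim follows. By Lemma 1, $\eta_v\le r!(2m)^\rho d_v\nu/(2m)$, and summing over $v$ gives $\Gamma\le r!\,\nu(2m)^\rho$.

Finally, take an SMGP expansion sequence $v_1,\dots,v_r$ of $I$. For $2\le i<r$, let $u_i$ be an earlier neighbor of $v_{i+1}$. At least $\max\{1,d_{u_i}-i+1\}\ge d_{u_i}/i$ edges leave $\{v_1,\dots,v_i\}$, and at most $i$ of them lead to $v_{i+1}$. Thus $1/\eta\le m^{-1}\prod_{i=2}^{r-1} i^2/d_{u_i}$. The tree rooted at $v_1$ with these parents costs $2m\prod_i d_{u_i}\le(r!)^2\eta$. Lemma 1 gives $\eta_*\le(r!)^3\eta$. □

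**Lemma 3.** *Let $Y_1,Y_2,\ldots\in[0,b]$ each have conditional mean $\mu$ given the past. Let $0<\epsilon\le1$ and $\lambda>0$. With probability at least $1-2e^{-\lambda}$, every $\theta\ge1$ satisfies*

$$\Big|\frac1\theta\sum_{t\le\theta}Y_t-\mu\Big|\le\epsilon\mu+\frac{b\lambda}{\epsilon\theta}.$$

*Proof.* Let $a=\pm\epsilon/b$. Since $e^x\le1+x+x^2$ for $|x|\le1$, the conditional mean of $e^{aY_t}$ is at most $\exp(a\mu+\epsilon^2\mu/b)$. Hence $\exp\big(a\sum_{t\le\theta}(Y_t-\mu)-\theta\epsilon^2\mu/b\big)$ is a nonnegative supermartingale starting at 1. By Ville's maximal inequality, it ever reaches $e^\lambda$ with probability at most $e^{-\lambda}$. Apply this with both signs. □

A *local objective* is a function $F(\phi)=\sum_I F_I(\phi)$, summed over instances, where $F_I(\phi)\in[0,\ell]$ depends only on the labels of $V(I)$. Its estimate $\hat F(\phi)$ is the average of $F_{I_t}(\phi)/\pi_t(I_t)$ over the $\theta$ samples, with non-instances counted as zero. Both $z$ and $Cut$ are local, and their estimates are their values under $\hat w$. For $0<\delta<1$, put

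$$\Lambda_k=8\ell\big(\Gamma\ln k+\eta_*\ln(3/\delta)\big).$$

**Theorem 1.** *Fix a local objective $F$, an admissible process and $0<\epsilon\le1$. With probability at least $1-\delta$, all $\theta\ge1$ and all plans $\phi$ with $k$ labels satisfy*

$$|\hat F(\phi)-F(\phi)|\le\epsilon F(\phi)+\frac{\Lambda_k}{\epsilon\theta}.$$

*Proof.* For $j\ge0$, let layer $j$ consist of the instances with $\eta_*2^{-j-1}<1/\pi(I)\le\eta_*2^{-j}$. Let $U_j$ be the set of their vertices. If $v\in U_j$, then $\eta_*2^{-j}<2\eta_v$. Summing a geometric series for each vertex gives

$$\sum_j\eta_*2^{-j}|U_j|\le4\Gamma.\tag{5}$$

The contribution of layer $j$ to $F$ and $\hat F$ depends only on the labels of $U_j$. A single sample contributes at most $b_j=2\ell\eta_*2^{-j}$ to the sum for this layer. Apply Lemma 3 to each layer and each labeling of $U_j$, with

$$\lambda_j=|U_j|\ln k+\ln(4/\delta)+j\ln2 .$$

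The total failure probability is at most $\sum_j2k^{|U_j|}e^{-\lambda_j}=\delta$. When no application fails, we add the errors over the layers. By (5),

$$\sum_j b_j\lambda_j\le8\ell\Gamma\ln k+4\ell\eta_*\ln(8/\delta)\le\Lambda_k,$$

which gives the stated bound. □

**Theorem 2.** *Let $\Phi$ be any feasible family, $0<\epsilon\le1$ and $\kappa=\min\{k,\,1+\lceil W/OPT\rceil\}$. If $\theta\ge36\Lambda_\kappa/(\epsilon^2OPT)$, then JMGP with an $\alpha$-approximate kernel returns an $(\alpha-2\epsilon)$-approximate plan with probability at least $1-\delta$. This threshold is*

$$O\!\left(\frac{\min\{n\eta,\ \nu m^\rho\}\log\kappa+\min\{\eta,\ m^\rho\}\log(2/\delta)}{\epsilon^2\,OPT}\right).$$

*Proof.* Apply Theorem 1 to $z$ with $\kappa$ labels and accuracy $\epsilon/6$. Write $D=\hat z-z$. Every plan $\psi$ with $\kappa$ labels then has

$$|D(\psi)|\le\tfrac\epsilon6\big(z(\psi)+OPT\big).$$

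We claim that $|D(\phi)|\le\epsilon\,OPT$ for all $\phi\in\Phi$. This is immediate if $\kappa=k$. Otherwise, let $h:[k]\to[\kappa]$ be a uniformly random map. A crossing edge of $\phi$ becomes non-crossing with probability $1/\kappa$, so

$$\mathbb E_h\,z(h\circ\phi)=(1-1/\kappa)\,z(\phi)+W/\kappa.\tag{6}$$

The same identity holds for the estimated weights, and $W$ is the value of a constant plan. Subtracting the two identities and using $W/(\kappa-1)\le OPT$, we get

$$|D(\phi)|\le\frac\epsilon6\Big(z(\phi)+\frac{2W}{\kappa-1}+\frac{\kappa+1}{\kappa-1}\,OPT\Big)\le\epsilon\,OPT .$$

If $\phi$ is the output and $\phi^*$ is optimal, it follows that

$$z(\phi)\ge\hat z(\phi)-\epsilon\,OPT\ge\alpha\hat z(\phi^*)-\epsilon\,OPT\ge(\alpha-2\epsilon)\,OPT.$$

Lemma 2 gives the order of the threshold. □

**Example 2.** *Join a clique on $\lceil\sqrt n\,\rceil$ vertices completely to an independent set on the remaining vertices. Let $Q$ be a triangle and consider bisections. Then $m=\Theta(n^{3/2})$, $OPT=\Theta(n^2)$, and the best $\eta$ is $\Theta(n^{5/2})$. For constant $\epsilon$ and $\delta$, bounds (1), (2) and (3) are $O(n^2)$, $O(n^{5/4})$ and $O(n)$ respectively.*

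The same samples serve two other objectives. The modularity of $\phi$ is $z(\phi)/W-\sum_i(y_i/W)^2$, where $y_i$ is half the total weighted degree of part $i$.

**Corollary 1.** *Let $0<\epsilon\le1/4$.*

*(a) Suppose $C^*=\min_{\phi\in\Phi}Cut(\phi)>0$ and $\theta\ge\Lambda_k/(\epsilon^2C^*)$. With probability at least $1-\delta$, a kernel that minimizes the estimated edge-cut weight within a factor $\alpha'\ge1$ returns a plan with $Cut(\phi)\le(1+8\epsilon)\alpha' C^*$.*

*(b) Suppose $\theta\ge\Lambda_2/(\epsilon^2W)$. With probability at least $1-2\delta$, the modularity of every plan, with any number of parts, is estimated within an additive $O(\epsilon)$.*

*Proof.* (a) Theorem 1 gives $(1-\epsilon)Cut(\phi)-\epsilon C^*\le\alpha'(1+2\epsilon)C^*$, which implies the claim.

(b) Apply Theorem 1 with two labels to $z$ and to $y_1$. Each has error at most $2\epsilon W$, and hence so does the total weight. By (6) with $\kappa=2$, we have $|\hat z-z|\le6\epsilon W$ for all plans. Grouping the parts by the sign of $\hat y_i-y_i$ gives $\sum_i|\hat y_i-y_i|\le4\epsilon W$. Both terms of the modularity therefore change by $O(\epsilon)$. □

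## IV. An Adaptive Sampling Framework

The threshold in Theorem 2 involves the unknown $OPT$. Because Theorem 1 holds for all $\theta$ at once, the samples themselves can tell us when to stop.

### A. An Overview of JMGP+

Let $\bar\Lambda=8\ell\, r!\,(2m)^\rho(\nu\ln k+\ln(3/\delta))$, so that $\bar\Lambda\ge\Lambda_k$ by Lemma 2. If $\Delta$ is needed but unknown, any upper bound on it may be used in $\nu$.

**Algorithm 1: JMGP+**

1. Set the sampling distribution to $\pi$.
2. For $\theta=1,2,4,\dots$:
   - Extend the sample to size $\theta$, and run the kernel on $\hat w$ to obtain $\phi$.
   - If $\theta\,\hat z(\phi)\ge\bar\Lambda/\epsilon^2$, return $\phi$.
   - Optionally choose any distribution $\pi'$ with computable probabilities, and continue with $(\pi+\pi')/2$.

The last step can accommodate heuristics such as the update rule of SMGP+.

### B. Theoretical Analysis

**Theorem 3.** *Let $0<\epsilon\le1/2$ and let the kernel be $\alpha$-approximate. With probability at least $1-\delta$, JMGP+ stops within $6\bar\Lambda/(\alpha\epsilon^2OPT)$ samples and returns a plan with $z(\phi)\ge(1-4\epsilon)\alpha\,OPT$.*

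*Proof.* The process is admissible, so we may assume the conclusion of Theorem 1 for $z$. Put $b=\bar\Lambda/(\epsilon\theta)$. In every round,

$$\hat z(\phi)\ge\alpha(1-\epsilon)OPT-b\qquad\text{and}\qquad(1+\epsilon)z(\phi)\ge\hat z(\phi)-b .$$

By the first inequality, the stopping test passes once $\theta\ge3\bar\Lambda/(\alpha\epsilon^2OPT)$. This threshold exceeds 1 because $\bar\Lambda\ge\ell\eta_*\ge W$. Doubling therefore overshoots it by a factor of at most 2.

When the test passes, $b\le\epsilon\hat z(\phi)$. The two inequalities then give

$$z(\phi)\ge\Big(\frac{1-\epsilon}{1+\epsilon}\Big)^2\alpha\,OPT\ge(1-4\epsilon)\alpha\,OPT.\qquad\square$$

## V. Lower Bounds

In this section $k$ divides $n$, and $\Phi$ is the family of balanced plans. A plan is *good* if it is balanced and $z(\phi)\ge(1-\epsilon)OPT$. An algorithm *succeeds* on an input if it returns a good plan with probability at least $2/3$. Algorithms may be adaptive and have unlimited computation time. A *blow-up* of a graph replaces each vertex $u$ by a block $V_u$ and each edge by a complete bipartite graph.

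### A. Motifs That Are Not 2-Bicritical

**Lemma 4.** *Let $Q$ not be 2-bicritical, $\epsilon$ be sufficiently small and $m$ be sufficiently large. There is a family of graphs with at most $m$ edges and $OPT=W=\Omega(m^\rho)$ on which success requires $\Omega(m)$ queries.*

*Proof.* Choose a nonempty independent set $S$ of $Q$ with $|S|-|N(S)|=\mathrm{def}(Q)$, a vertex $x\in S$ and a neighbor $y$ of $x$. Blow up $Q$ with independent blocks of the following sizes: $h=3rs^2$ for $x$, $s^2$ for the rest of $S$, $1$ for $N(S)$, and $s$ for all other vertices. This gadget has $O(s^2)$ edges and $n_0\le4h/3$ vertices.

Take two copies, and add isolated vertices until $n=kn_0$. We can choose $s=\Theta(\sqrt m)$ so that there are at most $m$ edges. Each copy fits in one part, so $OPT=W$.

Call the $2h$ edges between an $x$-block and its $y$-vertex *spokes*. Each spoke has weight at least

$$s^{2(|S|-1)}\,s^{r-|S|-|N(S)|}=s^{2\rho-2}.$$

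Since $W\le\ell\eta_*$, Lemma 2 shows that $W=\Theta(s^{2\rho})$. For small $\epsilon$, a good plan therefore cuts fewer than $h/8$ spokes.

Name the vertices of the two $x$-blocks in $h$ pairs. For each pair, an independent fair bit decides which name belongs to which copy. Every query answer depends on at most one bit. After at most $h/2$ queries, at least $h/2$ bits are unread, and they remain independent and uniform.

If the output gives both $y$-vertices the same label, balance forces it to cut at least $2h-n_0\ge2h/3$ spokes. Otherwise each unread pair has a cut spoke with probability at least $1/2$, independently of the others. In both cases the output is good with probability $o(1)$. □

### B. A Hard Distribution for Motifs without Leaves

In Sections V-B and V-C, $Q$ has minimum degree at least 2. We construct a graph with no instances and then hide edges that create them. The hidden edges make some vertices slightly cheaper to separate than others, and a good plan has to find those vertices.

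**Base graph.** Two vertices are *adjacent twins* if their closed neighborhoods are equal. We choose an edge $xy$ of $Q$ and a type of block as follows.

- *Case 1:* $Q$ has adjacent twins. Let $x,y$ be such a pair, and let the blocks be independent sets.
- *Case 2:* $Q$ has none. Let $xy$ be any edge, and let the blocks be cliques.

Fix an even constant $L\ge\max\{r!,\,r+3\}$ such that

$$\beta:=\frac{3\ell(r+2)}{L}\le\frac1{6(\ell+1)}.$$

Blow up the graph $Q-xy$ obtained by deleting the edge $xy$. The blocks are

$$A=V_x=\{a_{g,i}:g\in[s],\,i\in[L]\},\qquad B=V_y=\{b_j:j\in[s]\},$$

and a block of size $s$ for every other vertex. Add two *auxiliary* independent sets $A'=\{a'_g:g\in[s]\}$ and $B'=\{b'_j:j\in[s]\}$. Join $A$ completely to $B'$, and $A'$ completely to $B$. Call the result $G_0$ and its vertex set $V_0$. Then $|V_0|=(L+r+1)s$.

A *variable pair* has one end in $A\cup A'$ and the other in $B\cup B'$.

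**Lemma 5.** *Let $H$ be $G_0$, or $G_0$ with the adjacency of one variable pair outside $A\times B$ reversed. Then $H$ contains no instance.*

*Proof.* Suppose $J$ is an instance in $H$.

*Case 1.* The sets $A\cup A'$ and $B\cup B'$ are independent, so no auxiliary vertex lies in a triangle of $H$. Let $R$ be the subgraph of $Q$ induced by the vertices that lie in triangles. The twins $x,y$ have a common neighbor, so they belong to $R$ and are adjacent twins there. Every triangle of $H$ projects to a triangle of $Q-xy$. Hence the copy of $R$ in $J$ is an induced subgraph of a blow-up of $R-xy$ with independent blocks.

Let $c(\cdot)$ count the distinct open neighborhoods in a graph. Neither such a blow-up nor passing to an induced subgraph increases $c$. Thus $c(R)\le c(R-xy)$.

In $R$, no other vertex $u$ has the same open neighborhood as $x$. Indeed, such a $u$ would be adjacent to $y$, hence to $x$, and hence to itself. The same holds for $y$. Deleting $xy$ makes the neighborhoods of $x$ and $y$ equal and changes no others. So $c(R-xy)<c(R)$, a contradiction.

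*Case 2.* We may ignore the reversed pair unless both its ends lie in $J$. Since $J$ has no adjacent twins, each block $V_u$ contains at most one vertex of $J$ that is not an end of the reversed pair.

- Suppose no pair is reversed. An auxiliary vertex would have degree at most 1 in $J$, so $J$ has none. Then $J\simeq Q-xy$, which has too few edges.
- Suppose an edge $ab'$ between $A$ and $B'$ is deleted. Then $b'$ needs two neighbors in $A\setminus\{a\}$, which is impossible. A deleted edge between $A'$ and $B$ is symmetric.
- Suppose an edge $a'b'$ between $A'$ and $B'$ is added. Then $J$ has no other auxiliary vertex, and it contains one vertex from each of $A$ and $B$. So $J$ arises from $Q$ by replacing $xy$ with a path of three edges and deleting two vertices of $V(Q)\setminus\{x,y\}$. Those two vertices meet at least three edges, so $J$ has at most $\ell-1$ edges.

Each possibility is a contradiction. □

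**Hidden edges.** Let $0<p\le1/(2L)$ and $0<\gamma\le1$. Draw independent uniform signs $\sigma_1,\dots,\sigma_s$, and put $\sigma(a_{g,i})=(-1)^i\sigma_g$. Given the signs, draw independent entries $X_{gj}\in\{0,\dots,L\}$ for $g,j\in[s]$, with

$$\mathbb P[X_{gj}=i]=p\,(1+\gamma\sigma(a_{g,i}))\quad(i\ge1),\qquad\mathbb P[X_{gj}=0]=1-Lp .$$

Whenever $X_{gj}=i\ge1$, replace the edges $a_{g,i}b'_j$ and $a'_gb_j$ by $a_{g,i}b_j$ and $a'_gb'_j$. The new edges take the positions of the old ones in the adjacency lists and the edge list. Degrees do not change, and every query can be answered by reading at most one entry of $X$.

Finally, add isolated vertices until $n=k(L-1)s$, and call the graph $G_X$. A part of a balanced plan has $(L-1)s$ vertices, so it misses at least $s$ vertices of $A$.

**Principal maps.** Call an injection $f:V(Q)\to V_0$ *principal* if it is an induced embedding into $G_0+ab$ for some $a\in A$ and $b\in B$. By Lemma 5 this pair is unique and lies in the image of $f$. We denote its ends by $a(f)$ and $b(f)$.

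The set $\mathcal P$ of principal maps is invariant under permutations of $A$ and of $B$. It contains the $Ls^r$ maps that send each $u$ into $V_u$. Put

$$Z=p\,|\mathcal P|/|\mathrm{Aut}(Q)|,\qquad\text{so that}\qquad ps^r\le Z=O(ps^r).$$

Let $\mathrm{cr}_\phi(f)$ count the edges of $Q$ whose images cross $\phi$, and let $\mathbb E_f$ denote the average over $\mathcal P$.

### C. Analysis of the Hard Distribution

**Lemma 6.** *Suppose $ps\ge\epsilon^{-2}\ge1$. There is a function $Cut_0$ on plans, invariant under permutations of $A$, with the following property. For any signs, with probability at least $1-e^{-s}$, the graph $G_X$ has $W=\ell Z+O((p+\gamma+\epsilon)Z)$, and all plans satisfy*

$$Cut(\phi)=Cut_0(\phi)+\gamma Z\,\mathbb E_f[\sigma(a(f))\,\mathrm{cr}_\phi(f)]+O((\gamma p+\epsilon)Z),\tag{7}$$

$$Cut_0(\phi)=Z\,\mathbb E_f[\mathrm{cr}_\phi(f)]+O(pZ).\tag{8}$$

*Proof.* For a symmetric matrix $K$ on $V_0$ with entries in $[0,1]$, define

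$$\Pi_K(f)=\prod_{uv\in E(Q)}K_{f(u)f(v)}\prod_{uv\notin E(Q)}\big(1-K_{f(u)f(v)}\big),\qquad Cut_K(\phi)=\sum_{f\text{ injective}}\frac{\mathrm{cr}_\phi(f)\,\Pi_K(f)}{|\mathrm{Aut}(Q)|},$$

where the products run over unordered pairs of distinct vertices. Let $Y$ be the adjacency matrix of $G_X$ on $V_0$, and let $P$ be its expectation given the signs. Then $Cut=Cut_Y$. Let $P_0$ be $P$ with $\gamma=0$, and put $Cut_0=Cut_{P_0}$. This function has the required invariance.

*Replacing $Y$ by $P$.* For fixed $\xi,\zeta\in\{\pm1\}^{V_0}$, the quantity $\xi^\top(Y-P)\zeta$ is a sum of $s^2$ independent centered variables. Each is $O(1)$ in absolute value and has variance $O(p)$. As $ps\ge1$, Bernstein's inequality shows that, for $C\ge1$, its absolute value exceeds $Cs\sqrt{ps}$ with probability at most $2e^{-\Omega(Cs)}$. There are $e^{O(s)}$ pairs $\xi,\zeta$. So for a large constant $C$, with probability at least $1-e^{-s}$,

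$$|\xi^\top(Y-P)\zeta|\le Cs\sqrt{ps}\qquad\text{for all }\xi,\zeta\in[-1,1]^{V_0}.\tag{9}$$

The extension from sign vectors to $[-1,1]^{V_0}$ follows from bilinearity.

For uniformly random $h:[k]\to\{\pm1\}$, we have $\mathbb 1(\phi(u)\ne\phi(v))=1-\mathbb E_h[h(\phi(u))h(\phi(v))]$. It therefore suffices to compare, for $K=Y$ and $K=P$, sums of the form $\sum_f\Pi_K(f)\prod_u\chi_u(f(u))$ with $|\chi_u|\le1$.

Including non-injective maps changes such a sum by $O(s^{r-1})$. Now replace $Y$ by $P$ in one factor $uv$ at a time. Once the images of the other $r-2$ vertices are fixed, the remaining factors form a function of $f(u)$ times a function of $f(v)$, so (9) applies. Hence

$$|Cut_Y(\phi)-Cut_P(\phi)|=O(s^{r-1}\sqrt{ps})=O(\epsilon Z).$$

*Expanding $Cut_P$.* Let $f$ be injective. If $f$ requires a non-variable pair to differ from $G_0$, then $\Pi_P(f)=\Pi_{P_0}(f)=0$. Otherwise, by Lemma 5, either $f$ is principal or it requires at least two variable pairs to differ. Each variable pair differs from $G_0$ with probability $p(1\pm\gamma)$ or $Lp$. So a principal map satisfies

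$$\Pi_{P_0}(f)=p+O(p^2),\qquad\Pi_P(f)-\Pi_{P_0}(f)=\gamma p\,\sigma(a(f))+O(\gamma p^2).$$

For every other map these two quantities are $O(p^2)$ and $O(\gamma p^2)$. Summing over the $O(s^r)$ maps proves (7) and (8). The same computation with $\ell$ in place of $\mathrm{cr}_\phi$ gives the estimate of $W$. □

For a plan $\phi$, let $S(\phi)$ be the set of vertices of $A$ outside the part that holds the most vertices of $A$. Ties are broken by label.

**Lemma 7.** *There are constants $C_0\ge1$ and $p_0,\epsilon_0>0$ with the following property. Let $p\le p_0$, $\epsilon\le\epsilon_0$, $\gamma=C_0\epsilon$ and $ps\ge\epsilon^{-2}$. On the event of Lemma 6, $OPT\ge\max\{ps^r,W/2\}$, and every good plan satisfies*

$$\sum_{a\in S(\phi)}\sigma(a)\le-s/2.\tag{10}$$

*Proof.* The hidden constants below do not depend on $C_0$. We fix $C_0$ first, as specified at the end of the proof, and then take $p_0$ and $\epsilon_0$ small.

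*A good plan splits few principal maps.* Consider a balanced plan that puts $(r+2)s$ vertices of $A$ in one part and the other $(L-1)s$ vertices of $V_0$ in another. By symmetry within $A$, it has $\mathbb E_f[\mathrm{cr}]\le2\ell(r+2)/L=2\beta/3$. By Lemma 6 its cut is at most $(2\beta/3+O(p+\gamma))Z$. Since $\ell\ge3$, we get $OPT\ge\max\{Z,W/2\}$.

Let $\phi$ be good. Then

$$Cut(\phi)\le Cut(\psi)+\epsilon W\quad\text{for every balanced }\psi.\tag{11}$$

With (7) and (8), this gives $\mathbb E_f[\mathrm{cr}_\phi]\le2\beta/3+O(p+\gamma)\le\beta$.

The vertices $a(f)$ and $b(f)$ are independent and uniform in $A$ and $B$, and their labels agree with probability at least $1-\beta$. So some part, say part 1, contains at least a $1-\beta$ fraction of $A$. Writing $S=S(\phi)$, we have $s\le|S|\le\beta|A|$.

*Vertices outside part 1 are expensive.* Let $\mathcal B$ be the event that some vertex of the image of $f$ other than $a(f)$ lies outside part 1. As $Q$ is connected, $\mathcal B$ implies that $\mathrm{cr}_\phi(f)>0$ or $a(f)\in S$. Hence $\mathbb P[\mathcal B]\le2\beta$.

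For distinct $a,\tilde a\in A$, transposing them maps the principal maps with $a(f)=a$ bijectively to those with $a(f)=\tilde a$. It fixes the other image vertices unless $\tilde a$ is among them, which has conditional probability at most $r/(|A|-1)\le\beta$. Averaging over $\tilde a$ gives $\mathbb P[\mathcal B\mid a(f)=a]\le3\beta$ for every $a$.

Put $\mu(a)=\mathbb E_f[\mathrm{cr}_\phi(f)\mid a(f)=a]$. Then $\mu\ge1-3\beta$ on $S$, while $\mu\le3\ell\beta$ on $A\setminus S$. By the choice of $\beta$, these bounds differ by at least $1/2$.

*An exchange.* Let $S_+$ be the set of positive vertices in $S$, and put $t=|S_+|$. Half of $A$ is negative and $|S|\le|A|/4$, so $A\setminus S$ contains a set $S_-$ of $t$ negative vertices. Let $\iota$ be an involution that exchanges $S_+$ with $S_-$ and fixes all other vertices.

The plan $\psi=\phi\circ\iota$ is balanced, and $Cut_0(\psi)=Cut_0(\phi)$. Substituting $\iota\circ f$ for $f$ gives

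$$\mathbb E_f[\sigma(a(f))\,\mathrm{cr}_\phi(f)]-\mathbb E_f[\sigma(a(f))\,\mathrm{cr}_\psi(f)]=\frac2{|A|}\Big(\sum_{a\in S_+}\mu(a)-\sum_{a\in S_-}\mu(a)\Big)\ge\frac t{Ls}.$$

By (7) and (11), $\gamma t/(Ls)=O(\gamma p+\epsilon)$. That is, $t=O(p+1/C_0)\,s$. We take $C_0$ large and $p_0$ small enough that $t\le s/4$. Then $\sum_{a\in S}\sigma(a)=2t-|S|\le-s/2$. □

**Lemma 8.** *Assume the hypotheses of Lemma 7, and let $s$ be sufficiently large. An algorithm that succeeds on every $G_X$ with $OPT\ge\max\{ps^r,W/2\}$ needs $\Omega(s/(p\epsilon^2))$ queries.*

*Proof.* Suppose the algorithm makes at most $q$ queries on these inputs. On other inputs, stop it after $q$ queries with an arbitrary output. Let $\mathbb P_1$ be the joint law of the signs, the algorithm's random bits and the entries of $X$ that it reads. Let $\mathbb P_0$ be the same law when $X$ is drawn with $\gamma=0$. Let $\mathcal E$ be the event that the output satisfies (10).

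By Lemmas 6 and 7, $\mathbb P_1[\mathcal E]\ge2/3-e^{-s}\ge1/2$.

Under $\mathbb P_0$ the output is independent of the signs. Given the output, the sum in (10) has the form $\sum_g c_g\sigma_g$ with $|c_g|\le L/2$. Hoeffding's inequality gives $\mathbb P_0[\mathcal E]\le e^{-s/(2L^2)}$.

Given the signs and the past, a newly read entry has Kullback–Leibler divergence at most its $\chi^2$-divergence, which is $Lp\gamma^2$. The chain rule and the data processing inequality yield

$$qLp\gamma^2\ \ge\ \mathrm{KL}(\mathbb P_1\|\mathbb P_0)\ \ge\ \mathbb P_1[\mathcal E]\ln\frac1{\mathbb P_0[\mathcal E]}-\ln2\ \ge\ \frac s{4L^2}-\ln2 .$$

Since $\gamma=C_0\epsilon$, the lemma follows. □

### D. The Query Complexity of MGP

Let $q(m,\tau,\epsilon,k)$ be the least worst-case number of queries of an algorithm that succeeds on all graphs with at most $m$ edges and $OPT\ge\tau$. By Lemma 2, $OPT=O(m^\rho)$ on every such graph, so the range of $\tau$ below is the full range up to a constant.

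**Theorem 4.** *For every connected undirected motif with $r\ge2$ there are constants $c,\epsilon_0,m_0>0$ such that the following holds. For all $k\ge2$, $m\ge m_0$, $0<\tau\le cm^\rho$ and $0<\epsilon\le\epsilon_0$,*

$$\Omega\Big(\min\Big\{m,\frac{m^{\rho^+}}{\epsilon^2\tau}\Big\}\Big)\ \le\ q(m,\tau,\epsilon,k)\ \le\ O\Big(\min\Big\{m,\frac{m^{\rho^+}\log k}{\epsilon^2\tau}\Big\}\Big).$$

*If the inputs are also promised to satisfy $OPT\ge W/2$, the lower bound still holds and the factor $\log k$ can be removed.*

*Proof.* For the upper bound, either read the whole edge list or apply Theorem 2 with an exact kernel, accuracy $\epsilon/2$ and $\delta=1/3$. Under the additional promise, $\kappa\le3$.

If $Q$ is not 2-bicritical, Lemma 4 gives the lower bound.

Let $Q$ be 2-bicritical, so that $\rho=r/2$ and $\rho^+=(r+1)/2$. Choose

$$s=\Big\lfloor\frac{\sqrt m}{L+r+1}\Big\rfloor,\qquad\epsilon'=\max\{\epsilon,\ (p_0s)^{-1/2}\},\qquad p=\max\Big\{\frac\tau{s^r},\ \frac1{\epsilon'^2s}\Big\}.$$

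Then $G_X$ has at most $m$ edges, $ps^r\ge\tau$ and $ps\ge\epsilon'^{-2}$. For small $c$ and large $m_0$ we also have $p\le p_0$ and $\epsilon'\le\epsilon_0$. A plan that is good for $\epsilon$ is good for $\epsilon'$. Lemma 8 therefore gives

$$q=\Omega\Big(\frac s{p\epsilon'^2}\Big)=\Omega\Big(\min\Big\{s^2,\ \frac{s^{r+1}}{\epsilon'^2\tau}\Big\}\Big).$$

If $\epsilon'=\epsilon$, this is the claimed bound. Otherwise $p=p_0=1/(\epsilon'^2s)$, and the bound is $\Omega(s^2)=\Omega(m)$.

Both Lemma 4 and Lemma 8 require success only on inputs with $OPT\ge W/2$. □

## VI. Related Work

The closest work comes from subgraph sampling and from graph partitioning.

**Subgraph Sampling.** Alon [5] showed that the largest number of copies of $Q$ in a graph with $m$ edges is $\Theta(m^\rho)$. Our use of the deficiency in Lemma 2 goes back to his work. Assadi, Kapralov and Khanna [7] approximately count copies in sublinear time, and Fichtenberger, Gao and Peng [4] sample them uniformly. Biswas, Eden and Rubinfeld [8] refine these bounds using the counts of pieces of the motif. Eden, Levi, Ron and Rubinfeld [9] treat Hamiltonian motifs without edge samples.

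Combining degree-proportional vertices with random neighbors, with a degree threshold near $\sqrt m$, is an idea from [4], [7], [9]. The uniform samplers among these reject samples to equalize probabilities. We keep the excess probability at low-degree vertices, which is what yields the bound on $\Gamma$.

Degree-preserving edge switches are standard in lower bounds for counting, as in Eden and Rosenbaum [10]. Section V adapts them to every induced motif without a leaf, and to a problem whose output is a partition.

**Graph Partitioning.** Motif-weighted clustering was developed in [2], [3]. The sampling framework, the form of the guarantee and the use of martingales for adaptive sampling in MGP are due to [1].

Kapralov, Makarov, Silwal, Sohler and Tardos [11] construct sparsifiers that preserve all cuts of non-induced motifs multiplicatively. They read the whole graph and use enumeration or matrix multiplication. Jiang and Peng [12] give quantum speedups for triangles. Theorem 1 has an additive term and does not replace these results for very small cuts, but it applies to induced motifs and can need far fewer than $m$ queries.

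Grouping by sampling rate is familiar from cut sparsification [13], and merging parts at random is familiar from modularity approximation [14]. The telescoping step in Lemma 6 is the usual proof of the counting lemma [15]. For ordinary minimum bisection, Garg, He and Papakonstantinou [16] prove an $\Omega(n/\epsilon^2)$ query lower bound by an information argument.

## VII. Conclusion and Future Work

Adding jumps to subgraph expansion, and charging each vertex at its own sampling rate, gives the guarantee sought in [1] with $O(m^{\rho^+}\log k/(\epsilon^2OPT))$ samples. For balanced plans, a fixed connected undirected motif, fixed $k$ and small $\epsilon$, the better of this method and reading the graph is worst-case optimal in $m$, $\epsilon$ and the promised optimum.

Three questions remain open here. We do not know whether the factor $\log\kappa$ is needed when $k$ and $W/OPT$ both grow. The hard graphs of Lemma 4 have $\Theta(m)$ non-isolated vertices, so tight bounds that also depend on $n$ or $\Delta$ need further work. Finally, our optimality result concerns queries. It does not address the running time of the kernel, and we have not evaluated JMGP experimentally.

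## References

[1] S. Huang, Y. Li, Z. Bao, and Z. Li, "Towards efficient motif-based graph partitioning: An adaptive sampling approach," in *ICDE*, 2021.

[2] A. R. Benson, D. F. Gleich, and J. Leskovec, "Higher-order organization of complex networks," *Science*, vol. 353, pp. 163–166, 2016.

[3] C. E. Tsourakakis, J. Pachocki, and M. Mitzenmacher, "Scalable motif-aware graph clustering," in *WWW*, 2017.

[4] H. Fichtenberger, M. Gao, and P. Peng, "Sampling arbitrary subgraphs exactly uniformly in sublinear time," in *ICALP*, 2020.

[5] N. Alon, "On the number of subgraphs of prescribed type of graphs with a given number of edges," *Israel Journal of Mathematics*, vol. 38, 1981.

[6] W. R. Pulleyblank, "Minimum node covers and 2-bicritical graphs," *Mathematical Programming*, vol. 17, 1979.

[7] S. Assadi, M. Kapralov, and S. Khanna, "A simple sublinear-time algorithm for counting arbitrary subgraphs via edge sampling," in *ITCS*, 2019.

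[8] A. S. Biswas, T. Eden, and R. Rubinfeld, "Towards a decomposition-optimal algorithm for counting and sampling arbitrary motifs in sublinear time," in *APPROX/RANDOM*, 2021.

[9] T. Eden, R. Levi, D. Ron, and R. Rubinfeld, "Approximately counting and sampling Hamiltonian motifs in sublinear time," arXiv:2503.09810, 2025.

[10] T. Eden and W. Rosenbaum, "Lower bounds for approximating graph parameters via communication complexity," in *APPROX/RANDOM*, 2018.

[11] M. Kapralov, M. Makarov, S. Silwal, C. Sohler, and J. Tardos, "Motif cut sparsifiers," in *FOCS*, 2022.

[12] S. Jiang and P. Peng, "Quantum algorithms for triangle cut sparsification," arXiv:2606.06287, 2026.

[13] A. A. Benczúr and D. R. Karger, "Approximating $s$-$t$ minimum cuts in $\tilde O(n^2)$ time," in *STOC*, 1996.

[14] B. DasGupta and D. Desai, "On the complexity of Newman's community finding approach for biological and social networks," *Journal of Computer and System Sciences*, vol. 79, 2013.

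[15] L. Lovász, *Large Networks and Graph Limits*. American Mathematical Society, 2012.

[16] S. Garg, S. He, and P. A. Papakonstantinou, "Query lower bounds for correlation clustering under memory constraints," arXiv:2605.23104, 2026.
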